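# Balanced sets, unbalanced unions: tight fairness thresholds for maximum coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair maximum coverage one selects $k$ sets whose union is large and contains equally many elements of each color. Asudeh, Berger-Wolf, DasGupta and Sidiropoulos singled out the $\Delta$-balanced instances, in which each individual set is fair up to an additive $\Delta$. They showed that the coloring constraints can then be met within a factor $O(\Delta f)$, where $f$ is the maximum frequency of an element. We determine the optimal dependence on $f$ for feasible unweighted instances, with $\Delta$ and the number of colors fixed and coverage ratio $1-1/e-\varepsilon$. If *at most* $k$ sets are to be selected, the best factor attainable in polynomial time is $\Theta(f^{1/3})$ unless $\mathsf P=\mathsf{NP}$. If *exactly* $k$ sets are required, a randomized semidefinite programming algorithm attains $O(\sqrt f/(\ln f)^{1/4})$, and improving this by more than a constant is $\mathsf{NP}$-hard under the Small-Set Expansion Hypothesis. Both lower bounds hold for two colors and $\Delta=0$.

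## 1 Introduction

A union of fair sets can be very unfair. Take $f$ sets that share one red element, and give each of them one blue element of its own. Every set is half red and half blue, yet the union has $f$ times as many blue elements as red ones. This is the worst that can happen if no element lies in more than $f$ sets.

Asudeh et al. [1] used this kind of bound for their balanced version of fair maximum coverage. Their algorithm ignores the colors, maximizes coverage, and is fair within a factor linear in $f$. They also exhibited a gap of factor $f$ for their LP-relaxations of the general problem, and asked whether semidefinite programming can reduce it.

In this paper we find out how far their bound for balanced instances can be improved. Suppose that some $k$ sets have a perfectly fair union. Then the linear dependence on $f$ can be avoided, but a polynomial dependence cannot, unless $\mathsf P=\mathsf{NP}$. Under the Small-Set Expansion Hypothesis, the right polynomial depends on whether the algorithm may leave part of its budget unused. With this freedom, greedy methods reach the threshold $f^{1/3}$. Without it, the threshold is $\sqrt f/(\ln f)^{1/4}$, and we reach it by semidefinite programming.

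## 2 Balanced fair maximum coverage: notations and definitions

An instance consists of $n$ unweighted elements, each having one of $\chi\ge2$ colors, a collection of $m$ sets, and an integer $k$. Every element lies in at most $f$ sets. For a family $\mathcal F$ of sets, $\mathrm{cov}(\mathcal F)$ is the size of its union and $p_j=p_j(\mathcal F)$ is the number of elements of color $j$ in the union. The *color ratio* of $\mathcal F$ is $\max_{i,j}p_i/p_j$.

A *valid solution* is a family of exactly $k$ sets with $p_1=\dots=p_\chi$. An instance is *feasible* if it has a valid solution, and $\mathsf{OPT}$ is then the largest coverage of one. As in [1], algorithms are promised a feasible instance.

An instance is *$\Delta$-balanced* if the number of elements of each color in each set $S$ lies between $\max\{1,\lfloor |S|/\chi\rfloor-\Delta\}$ and $\lceil |S|/\chi\rceil+\Delta$. A $0$-balanced instance is $\Delta$-balanced for every $\Delta$.

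We use the following notations.

- $K(f)=\sqrt f/(\ln f)^{1/4}$, for $f\ge2$.
- A *list* on a vertex set $V$ is a multiset $\mathcal L$ of subsets of $V$.
- For $X\subseteq V$, $\mathrm{hit}_{\mathcal L}(X)$ is the fraction of members of $\mathcal L$ that meet $X$.
- The *degree* of a vertex $v$ is $\mathrm{hit}_{\mathcal L}(\{v\})$.

## 3 Review of prior related works

**Fair coverage.** The closest result is [1, Proposition 2]. On $\Delta$-balanced instances it selects exactly $k$ sets, covers more than $(1-1/e)\mathsf{OPT}$ elements, and has color ratio at most $(2+2\Delta)f$. We know of no later improvement, and of no lower bound for balanced instances that grows with $f$. The factor-$f$ example in [1, Section 9.7] concerns the rounding of specific LPs on unbalanced instances. Other works impose a lower bound on the coverage of each color [2, 10], or color the sets instead of the elements [6]. They do not limit how much of a color may be covered, which is the main difficulty here.

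**Minimum $k$-union and expansion.** Upper limits on coverage lead to the problem of selecting $k$ sets with a small union. Chlamtáč, Dinitz and Makarychev [4] approximate it in terms of the instance size. Louis and Makarychev [16] study the related small-set expansion problem for hypergraphs, and Ghoshal and Lee [9] study constraint satisfaction under a cardinality constraint. We prove the frequency-dependent bounds that we need directly.

## 4 Summary of our contribution

### 4.1 Hardness and algorithmic results

The table shows bounds on the color ratio for feasible unweighted $\Delta$-balanced instances.

| Sets selected | Bound in [1] | Algorithm (Theorem 2) | Hardness (Theorem 1) |
|---|---|---|---|
| at most $k$ | $(2+2\Delta)f$ | $O(f^{1/3})$, deterministic | $\Omega(f^{1/3})$ at any constant coverage ratio |
| exactly $k$ | $(2+2\Delta)f$ | $O(K(f))$, randomized | $\Omega(f^{1/3})$, and $\Omega(K(f))$ under the Small-Set Expansion Hypothesis |

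Our algorithms cover $(1-1/e-\varepsilon)\mathsf{OPT}$ elements, slightly fewer than the algorithm of [1]. Their constants depend on $\chi$, $\Delta$ and $\varepsilon$.

### 4.2 Remarks on proof techniques

**Matching pairwise marginals.** Two systems of $t$ events can agree on all single and pairwise probabilities while their unions differ by a factor $\Omega(t)$. This is the simplest case of the limits on approximate inclusion–exclusion found by Linial and Nisan [15]. We use one system for each color in a long-code reduction in the style of [12]. A replacement argument as in Mossel [17] shows that only dictator-like solutions can tell the two systems apart.

**Forced selections.** A second gadget absorbs most of the budget $k$ and makes it hard to spend without covering many blue elements. It is a tensor-power construction in the tradition of Raghavendra, Steurer and Tulsiani [20, 21]. Its analysis uses a martingale potential, following the approach of Neveu [18] and of De, Mossel and Neeman [5].

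**The largest sets.** Skowron and Faliszewski [22] used the $O(kf)$ largest sets to approximate coverage. Our algorithms branch on the total size of these sets. They also use ratio-greedy selection [14], Gaussian threshold rounding [11], and a spreading constraint in the spirit of [3].

## 5 Organization of the paper

Section 6 proves the lower bounds from two gadgets, whose proofs are in the appendix. Section 7 gives the matching algorithms, and Section 8 lists open problems.

## 6 Computational hardness of approximating the coloring constraints

Hardness is meant under polynomial-time Turing reductions.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every fixed $\chi\geq2$ and every sufficiently large constant $f$, the following hold on feasible $0$-balanced instances of frequency at most $f$.*

**(a)** *Let $\alpha\in(0,1]$ be fixed, with $f$ large in terms of $\alpha$. It is $\mathsf{NP}$-hard to find a family, of any cardinality, that covers at least $\alpha\,\mathsf{OPT}$ elements and has color ratio at most $c\alpha f^{1/3}$.*

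**(b)** *It is $\mathsf{NP}$-hard to find exactly $k$ sets with color ratio at most $cf^{1/3}$, whatever their coverage.*

**(c)** *Under the Small-Set Expansion Hypothesis, it is $\mathsf{NP}$-hard to find exactly $k$ sets with color ratio at most $cK(f)$, whatever their coverage.*

### 6.1 Two gadgets

**Lemma 1.** *Fix an odd integer $t\ge33$ and an integer $f\ge1$. The input consists of two lists $\mathcal R,\mathcal B$ of $t$-element subsets of a set $V_1$, such that every vertex has the same degree in both lists and this degree is at most $1/f$. It is $\mathsf{NP}$-hard to distinguish the following cases.*

- *YES: some $X$ has $\mathrm{hit}_{\mathcal R}(X)\ge1/8$ and $\mathrm{hit}_{\mathcal B}(X)\le3/t$.*
- *NO: every $X$ has $\mathrm{hit}_{\mathcal R}(X)\le \mathrm{hit}_{\mathcal B}(X)+1/f$.*

For a regular graph $G=(V,E)$, let $e(A,A')$ be the probability that a random directed edge goes from $A$ to $A'$. The problem $\mathrm{SSE}(\eta,\delta)$ asks to distinguish the following cases.

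- YES: some $S$ with $|S|=\delta|V|$ has $e(S,V\setminus S)\le\eta\delta$.
- NO: every $S$ with $|S|=\delta|V|$ has $e(S,S)\le\eta\delta$.

The *Small-Set Expansion Hypothesis* [20, 21] states that for every $\eta>0$ this problem is $\mathsf{NP}$-hard for some constant $\delta>0$. We may assume $\delta|V|\ge2$. We may also assume $\delta\le2\eta$, since otherwise a random $S$ shows that there are no NO instances.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that for every sufficiently large integer $s$ there is an $\eta>0$ with the following property. From an instance $G$ of $\mathrm{SSE}(\eta,\delta)$ and an integer $N$, one can compute in time polynomial in $|G|$ and $N$ an integer $k_2\ge N$ and a list $\mathcal H$ on a set $V_2$. The members of $\mathcal H$ have size at most $s$, all degrees are at most $s/N$, and:*

- *if $G$ is a YES instance, some $X$ with $|X|=k_2$ has $\mathrm{hit}_{\mathcal H}(X)\le(3\ln s)/s$;*
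- *if $G$ is a NO instance, every $X$ with $|X|\ge k_2/2$ has $\mathrm{hit}_{\mathcal H}(X)\ge c_0$.*

### 6.2 Assembling a balanced instance

We call color 1 red and color 2 blue. The gadgets put more blue than red elements in each set. We restore balance with red elements of frequency up to $f$. Few of these are needed, so they do little for the fairness of a union.

**Lemma 3.** *Fix integers $t,s,\lambda,f$ with $t$ odd, $33\le t\le f$, $1\le s\le f$ and $\lambda\ge1$. Let $(V_1,\mathcal R,\mathcal B)$ be an instance of the problem in Lemma 1. Let $\mathcal H$ be a list on $V_2$ with members of size at most $s$ and degrees at most $1/f$, and let $2|V_1|\le k_2\le|V_2|$. In polynomial time one can compute an integer $M$ and polynomially many $0$-balanced instances of frequency at most $f$ with the following properties.*

**(i)** *If $(V_1,\mathcal R,\mathcal B)$ is a YES instance and some $k_2$ vertices of $V_2$ hit at most a $1/\lambda$ fraction of $\mathcal H$, then one of the instances has a valid solution with $p_1\ge4M$.*

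**(ii)** *If $(V_1,\mathcal R,\mathcal B)$ is a NO instance, then in each instance every family satisfies*
$$p_1\le\frac{32}{t}\,p_2+2\Phi,\qquad\text{where }\Phi=\frac{(t^2+\lambda s)M}{f}.$$

**(iii)** *In each instance, every family of exactly $k$ sets satisfies*
$$p_2\ge\lambda M\cdot\min\{\mathrm{hit}_{\mathcal H}(X):|X|\ge k_2/2\}.$$

**Proof.** Let $m=|V_1|+|V_2|+f+2$ and $M=f(m+f)|\mathcal R||\mathcal B||\mathcal H|$. There is one instance for each pair of integers $0\le k_1\le|V_1|$ and $0\le D\le32M+\Phi$, and its budget is $k=k_1+k_2+f+2$. It has one set for each vertex of $V_1\cup V_2$, and $f+2$ *correction sets*. The elements are created in four steps.

1. Create $32M$ red elements from $\mathcal R$, $tM$ blue elements from $\mathcal B$, and $\lambda M$ blue elements from $\mathcal H$. Within a list, every member is used equally often. An element belongs to the sets of the vertices of its member.

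2. The set of a vertex $v$ now has a blue surplus $d_v\ge0$, because degrees in $\mathcal R$ and $\mathcal B$ agree. The degree bounds give $d_v\le\Phi$, and the size bounds give $\sum_vd_v\le f\Phi$. Place $\Phi$ new red elements on a cycle. Going around the cycle, give each set in turn the next $d_v$ of them. Each is used at most $f$ times.

3. Write $D=(f-1)a+b$ with $0\le b<f-1$. Let $f$ correction sets share $a$ red elements, and give each of them $a$ private blue elements. Let the other two share $b$ red elements, and give each of them $b$ private blue elements. Together the correction sets cover exactly $D$ more blue than red elements.

4. Give every set one private red and one private blue element. If $\chi>2$, make a copy of every blue element in each further color.

All sets are now distinct, nonempty and $0$-balanced.

(i) Let $X_1\subseteq V_1$ and $X_2\subseteq V_2$ be the promised vertex sets. Among the elements of steps 1 and 2, their sets cover between $4M$ and $32M+\Phi$ red elements, and at most $3M+M$ blue elements. Let $D$ be the difference and let $k_1=|X_1|$. Adding all correction sets gives a valid solution.

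(ii) Let $X$ be the part of the family indexed by $V_1$. Then $p_2\ge tM\,\mathrm{hit}_{\mathcal B}(X)$ and
$$p_1\le32M\,\mathrm{hit}_{\mathcal B}(X)+\Phi+\big(32M/f+a+b+m\big).$$
We have $a\le64M/f+\Phi/32$, $b+m\le M/f$ and $M/f\le\Phi/t^2$. Hence the bracket is at most $\Phi$.

(iii) At least $k-|V_1|-(f+2)\ge k_2/2$ of the $k$ sets are indexed by $V_2$. ∎

### 6.3 Proof of Theorem 1

In each reduction we run the supposed algorithm, with its time bound, on all instances from Lemma 3. We accept if some output has the stated color ratio and also has exactly $k$ sets (parts (b) and (c)) or covers at least $4\alpha\chi M$ elements (part (a)). By (i), YES instances are accepted. It remains to show that no such output exists in the NO case.

**Proof of (a) and (b).** Let $t$ be the largest odd integer not exceeding $f^{1/3}$, and let $s=\lambda=1$. Let $\mathcal H$ consist of the singletons of a set $V_2$ of size $k_2=\max\{2|V_1|,f\}$. Then $\Phi\le2M/t$, so in the NO case every family has
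$$p_1\le(32p_2+4M)/t.\tag{1}$$
For exactly $k$ sets, (iii) gives $p_2\ge M/2$. Hence $p_2/p_1\ge t/40$, which proves (b).

A family covering $4\alpha\chi M$ elements has $\max\{p_1,p_2\}\ge4\alpha M$. If $t>\max\{64,2/\alpha\}$, then (1) forces $p_2\ge4\alpha M$. Applying (1) again gives $p_2/p_1\ge\alpha t/33$, which proves (a).

**Proof of (c).** Write $K=K(f)$. Choose $t$ odd with $K\le t<K+2$, and let
$$s=\lceil f/K\rceil,\qquad\lambda=\Big\lfloor\frac{s}{3\ln s}\Big\rfloor=\Theta\Big(\frac f{K\ln f}\Big).$$
Take $\eta$ from Lemma 2, and let $G$ be an instance of the hard problem $\mathrm{SSE}(\eta,\delta)$. The YES instances of this problem form a language in $\mathsf{NP}$. So Lemma 1 maps $G$ to an instance $(V_1,\mathcal R,\mathcal B)$ with the same answer.

Apply Lemma 2 to $G$ with $N=\max\{2|V_1|,sf\}$, and then apply Lemma 3. In the NO case, (ii) and (iii) show that any $k$ sets satisfy
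$$\frac{p_1}{p_2}\le\frac{32}t+\frac{2(t^2+\lambda s)}{c_0\lambda f}=O\Big(\frac1K+\frac{K^3\ln f}{f^2}\Big)=O\Big(\frac1K\Big).$$
The last step uses $K^4=f^2/\ln f$. ∎

**Remark 1.** If $\mathsf{NP}\ne\mathsf{RP}$, parts (b) and (c) also apply to the weaker guarantee of [1] that bounds $\mathbb E[p_i]/\mathbb E[p_j]$. Suppose that in the NO case any $k$ sets have $p_2\ge\kappa p_1$. An algorithm with $\mathbb E[p_2]\le\kappa\,\mathbb E[p_1]/2$ has $\mathbb E[\kappa p_1-p_2]\ge\kappa/2$, since $p_1\ge1$. It therefore outputs a family with $p_2<\kappa p_1$ with probability at least $1/(2n)$, and this certifies the YES case.

## 7 Matching approximation algorithms

**Theorem 2.** *Fix $\chi\ge2$, $\Delta\ge0$ and $\varepsilon\in(0,1/2)$. Given a feasible unweighted $\Delta$-balanced instance of frequency at most $f$, where $f\ge2$ need not be constant, one can cover at least $(1-1/e-\varepsilon)\mathsf{OPT}$ elements in polynomial time in each of the following ways:*

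**(a)** *deterministically, with at most $k$ sets and color ratio $O(f^{1/3})$;*

**(b)** *with probability at least $1-2^{-n}$, with exactly $k$ sets and color ratio $O(K(f))$.*

*The constants depend only on $\chi$, $\Delta$ and $\varepsilon$.*

### 7.1 Preprocessing

If $k<2\chi/\varepsilon$, we solve the instance by enumeration. Otherwise we try every possible value of $\mathsf{OPT}$, abandoning runs that get stuck. Among the outputs with the required cardinality and color ratio, we return one of largest coverage. It suffices to analyze the run with the correct value.

Fix an optimal solution $\mathcal O$, and delete all sets with more than $\mathsf{OPT}$ elements. Let $\Gamma=(2\Delta+2)\chi$. In each set, the color counts are at least $1$ and differ by at most $2\Delta+1$. So every set $S$ has at least $|S|/\Gamma$ elements of every color.

Let $\ell=\lceil\varepsilon kf\rceil$. The *top sets* are the $\ell$ largest sets, or all sets if there are fewer. Let $I$ be the sum of their sizes. Every other set $S$ satisfies
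$$|S|\le I/\ell\le I/(\varepsilon kf).\tag{2}$$

### 7.2 Two ways to secure every color

**Lemma 4.** *One can find at most $\varepsilon k$ sets that cover at least $I/(8\Gamma^2f)$ elements of every color and at most $I/f+\mathsf{OPT}$ elements in all.*

**Proof.** We select top sets one at a time, and let $U$ be their union. While the selected sizes sum to at most $I/(4\Gamma f)$, we select a top set $S$ with
$$|S|\ge I/(2\ell)\quad\text{and}\quad|S\cap U|\le|S|/(2\Gamma).$$
Such a set exists. The top sets failing the first condition have total size less than $I/2$. Those failing the second have total size at most $2\Gamma\sum_S|S\cap U|\le2\Gamma f|U|\le I/2$.

Each step covers at least $|S|/(2\Gamma)$ new elements of every color. At the end, the selected sizes sum to more than $I/(4\Gamma f)$ and to at most $I/(4\Gamma f)+\mathsf{OPT}$. The number of steps is at most $1+\ell/(2\Gamma f)\le\varepsilon k$. ∎

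**Lemma 5.** *One can find at most $\varepsilon k$ sets that cover at least $\varepsilon\,\mathsf{OPT}/(8\chi^2)$ elements of every color and $O(\sqrt{I\cdot\mathsf{OPT}}+I/f+\mathsf{OPT})$ elements in all.*

**Proof.** Let $h=\lceil\sqrt{I/\mathsf{OPT}}\,\rceil$. Call an element *popular* if it lies in more than $h$ top sets. There are at most $I/h$ popular elements.

Let $w(S)$ be the number of unpopular elements in $S$. Counting top sets and other sets separately, and using (2), we get
$$\sum_{S\in\mathcal O}w(S)\le L:=h\,\mathsf{OPT}+I/(\varepsilon f).$$
Give $S$ the price $1/k+w(S)/L$. The total price of $\mathcal O$ is then at most $2$.

Let $P=\mathsf{OPT}/\chi$ and $\xi=\varepsilon/(8\chi)$. For each color $j$ separately, select sets until they cover at least $\xi P$ elements of color $j$. In each step take the set with the most new elements of color $j$ per unit price.

Before each step, $\mathcal O$ contains at least $P/2$ uncovered elements of color $j$. So the selected set gains at least $P/4$ per unit price, and all sets but the last have total price at most $4\xi$.

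Over all colors we select at most $\varepsilon k/2+\chi\le\varepsilon k$ sets. Their union has at most $I/h+\varepsilon L/2+\chi\,\mathsf{OPT}$ elements. ∎

### 7.3 Spending the rest of the budget via an SDP-relaxation

**Lemma 6.** *In randomized polynomial time, with probability at least $1/2$, one can find a family $\mathcal P$ of at least $k$ sets with*
$$\mathrm{cov}(\mathcal P)=O\Big(\sqrt{\frac{I\cdot\mathsf{OPT}}{\ln f}}+\frac If+f^{1/3}\,\mathsf{OPT}\Big).$$

**Proof.** Let $\mathcal A$ consist of the $k$ smallest sets, and let $\sigma$ be the largest size in $\mathcal A$. The sizes in $\mathcal A$ sum to no more than those in $\mathcal O$, hence to at most $f\,\mathsf{OPT}$. So $\mathcal A$ suffices when $f$ is below any given absolute constant, and we assume that $f$ is large.

**The relaxation.** Start with $\mathcal P=\emptyset$, and let $d=k-|\mathcal P|$ be the current deficit. If at some point $d\le\mathsf{OPT}/\sigma$, we fill any remaining deficit from $\mathcal A\setminus\mathcal P$ and stop. This adds at most $\mathsf{OPT}$ elements.

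Otherwise, find vectors $v_S$ for the sets $S\notin\mathcal P$ and $w_e$ for the elements. Writing $y_S=\|v_S\|^2$ and $x_e=\|w_e\|^2$, we require
$$y_S\le1,\qquad\langle v_S,v_T\rangle\ge0,\qquad\langle v_S,w_e\rangle=y_S\ \text{ for }e\in S,$$
$$\sum_Sy_S=d,\qquad\sum_{S,T}\langle v_S,v_T\rangle\le d^2,\qquad\sum_ex_e\le\mathsf{OPT}.$$
Any $d$ sets of $\mathcal O\setminus\mathcal P$ give a solution. As usual, we ignore the arbitrarily small numerical error in solving the program. By Cauchy–Schwarz, $y_S\le x_e$ whenever $e\in S$.

**Heavy rounds.** Call $S$ *heavy* if $y_S>f^{-1/4}$, and *light* otherwise. The heavy sets cover at most $f^{1/4}\mathsf{OPT}$ elements. If there are at least $d/2$ of them, add them all to $\mathcal P$ and repeat.

We claim that there are $O(\ln f)$ such rounds. In the first round, $\sum_Sy_S|S|\le f\,\mathsf{OPT}$, so
$$\sum_{S\in\mathcal A}(1-y_S)=\sum_{S\notin\mathcal A}y_S\le f\,\mathsf{OPT}/\sigma.$$
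Thus at most $2f\,\mathsf{OPT}/\sigma$ members of $\mathcal A$ are light, and this bounds the deficit after the first round. Each later round at least halves the deficit, which proves the claim. All heavy rounds together cover $O(f^{1/4}\ln f\cdot\mathsf{OPT})=O(f^{1/3}\mathsf{OPT})$ elements.

**The final round.** Suppose there are fewer than $d/2$ heavy sets. Then the light values $y_S$ sum to at least $d/2$.

In one *trial*, draw a standard Gaussian vector $g$. Select a light set with $y_S>0$ if $g_S=\langle g,v_S\rangle/\sqrt{y_S}$ exceeds the threshold at which this has probability $y_S$. All thresholds are at least $\theta$, the threshold for probability $f^{-1/4}$, and $\theta=\Theta(\sqrt{\ln f})$. Add the sets selected in 100 independent trials to $\mathcal P$, and stop.

*Number of sets.* By the Hermite expansion, functions of two standard Gaussians with correlation $\rho\ge0$ have covariance at most $\rho$ times the product of their standard deviations. So the selections of $S$ and $T$ have covariance at most $\langle v_S,v_T\rangle$.

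The total number of selections in the 100 trials therefore has mean at least $50d$ and variance at most $100d^2$. It is at least $10d$ with probability at least $15/16$.

The expected number of pairs of selections of the same set is at most $\binom{100}2f^{-1/4}d\le d/16$. So there are at most $d$ such pairs with probability at least $15/16$. When both events occur, we obtain more than $d$ distinct sets.

*Size of the union.* By (2), the selected sets that are not top sets have expected total size at most $I/(\varepsilon f)$ per trial.

Now let the element $e$ lie in $t_e$ top sets, and put $a=t_ex_e/\theta^2$. We show that one trial covers $e$ by a top set with probability at most $5\sqrt a$. We may assume $0<a<1$. Let $b=a^{-1/4}>1$ and $g_0=\langle g,w_e\rangle/\sqrt{x_e}$.

Take a light set $S\ni e$ with $y_S>0$. The correlation of $g_0$ and $g_S$ is $\rho=\sqrt{y_S/x_e}$, so $g_0=\rho g_S+\sqrt{1-\rho^2}\,Z$ for a standard Gaussian $Z$ independent of $g_S$. Put $u=\rho\theta$, so that $y_S=x_eu^2/\theta^2$. We claim that
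$$\Pr[S\text{ is selected and }g_0\le b]\le4b^2x_e/\theta^2.$$
If $u\le2b$, this follows from the value of $y_S$. If $u>2b$, the event also requires $Z\le-u/2$, so its probability is at most $y_S\cdot4/u^2=4x_e/\theta^2$.

Summing over the top sets containing $e$, and adding $\Pr[g_0>b]\le b^{-2}$, gives the bound $b^{-2}+4b^2a=5\sqrt a$.

Since $\sum_et_e=I$, Cauchy–Schwarz shows that the selected top sets cover at most $5\sqrt{I\cdot\mathsf{OPT}}/\theta$ elements per trial in expectation. By Markov's inequality, the union of all trials is at most four times its expectation with probability at least $3/4$. The total failure probability is at most $3/8$. ∎

### 7.4 Proof of Theorem 2

Let $K=f^{1/3}$ in part (a) and $K=K(f)$ in part (b). The algorithm has three steps.

1. If $I\le K^2\mathsf{OPT}$, take the sets from Lemma 5. Otherwise take those from Lemma 4.
2. While fewer than $k$ sets are selected and fewer than $\mathsf{OPT}$ elements are covered, add a set with the most uncovered elements.
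3. In part (b) only, add sets from $\mathcal P$ until exactly $k$ are selected. Here $\mathcal P$ is the successful family with the smallest union in $n$ runs of Lemma 6.

Each iteration of step 2 multiplies the shortfall from $\mathsf{OPT}$ by at most $1-1/k$, and at least $(1-\varepsilon)k$ iterations are available. So the coverage is at least $(1-e^{-(1-\varepsilon)})\mathsf{OPT}\ge(1-1/e-\varepsilon)\mathsf{OPT}$. Step 2 adds at most $2\,\mathsf{OPT}$ elements.

**Case 1: $I\le K^2\mathsf{OPT}$.** Every color has $\Omega(\mathsf{OPT})$ covered elements. By Lemmas 5 and 6, the total coverage is $O(K\cdot\mathsf{OPT})$.

**Case 2: $I>K^2\mathsf{OPT}$.** Every color has $\Omega(I/f)$ covered elements. In part (a), the total coverage is at most
$$\frac If+3\,\mathsf{OPT}\le\frac If\Big(1+\frac{3f}{K^2}\Big)=O\Big(K\cdot\frac If\Big).$$
In part (b) we have $K^2=f/\sqrt{\ln f}$, and the total coverage is
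$$\frac If\cdot O\Big(1+\frac f{K\sqrt{\ln f}}+\frac{f^{4/3}}{K^2}\Big)=O\Big(K\cdot\frac If\Big).$$

In both cases the color ratio is $O(K)$. ∎

**Remark 2.** Suppose that minimum $k$-union had a $\lambda$-approximation at frequency $f$, with $\lambda\le f$. Using it in place of Lemma 6, with $K=(\lambda f)^{1/3}$, would give exactly $k$ sets with color ratio $O((\lambda f)^{1/3}+\lambda)$. So any lower bound growing faster than $f^{1/3}$ must also rule out constant-factor approximations for minimum $k$-union. This is why an expansion hypothesis enters Theorem 1(c).

## 8 Conclusion and open problems

We have determined the dependence on $f$ of the best color ratio for balanced instances, in one of the two versions under the Small-Set Expansion Hypothesis. Three questions remain.

**Removing the hypothesis.** Does Theorem 1(c) follow from $\mathsf P\ne\mathsf{NP}$ alone?

**Many colors.** Our constants depend on $\chi$, while the bound $(2+2\Delta)f$ of [1] does not. Is a ratio $o(f)$ attainable for unbounded $\chi$?

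**Weights.** Our algorithms maximize the number of covered elements. What are the thresholds for a weighted objective?

## Appendix

### Proof of Lemma 1

A *2-to-1 game* is a bipartite multigraph $(U,W,E)$ with a two-to-one map $\pi_e:[2R]\to[R]$ on every edge. A labeling $A$ assigns labels in $[R]$ to $U$ and labels in $[2R]$ to $W$. It satisfies $e=(u,w)$ if $\pi_e(A(w))=A(u)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Fact 1** ([7, 13]; see also [8, Section 1.1]). *For every $\eta>0$ there is an $R$ for which it is $\mathsf{NP}$-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

By the usual duplication of vertices and edges, we may assume that all vertices of $U$ have the same degree.

On the cube with independent Bernoulli$(\beta)$ bits, $\beta\le1/2$, let $T_\sigma$ be the operator that resamples each bit with probability $1-\sigma$.

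**Fact 2** (hypercontractivity [19, Chapter 10]). *If $q>2$ and $0\le\sigma\le(q-1)^{-1/2}\beta^{1/2-1/q}$, then $\|T_\sigma\varphi\|_q\le\|\varphi\|_2$ for all $\varphi$.*

**Two distributions.** Let $\beta=1/(2t)$ and $\tau=1-(1-\beta)^2$, so that $3/4\le t\tau\le1$. Define two distributions on $\{0,1\}^t$, each putting its remaining mass on the zero vector.

- $\mathcal D_{\mathcal R}$ gives the all-ones vector with probability $\tau/2$, and a uniformly random unit vector with probability $t\tau/2$.
- $\mathcal D_{\mathcal B}$ gives, with probability $2t\tau/(t+1)$, a uniformly random vector with $(t+1)/2$ ones.

Under both distributions, each bit is $1$ with probability $\tau$, and each pair of bits is $11$ with probability $\tau/2$.

**The lists.** Let $V_1=[t]\times W\times\{0,1\}^{2R}$. For $\mathcal L\in\{\mathcal R,\mathcal B\}$, a random member of $\mathcal L$ is generated as follows.

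1. Choose $u\in U$, and independent random edges $e_l=(u,w_l)$ for $l\in[t]$.
2. Choose a $t\times R$ matrix with independent columns from $\mathcal D_{\mathcal L}$. Call its rows $z^1,\dots,z^t$.
3. For each $l$ and $j$ independently, draw the two bits of $x^l$ indexed by $\pi_{e_l}^{-1}(j)$. They are two Bernoulli$(\beta)$ bits conditioned on their OR being $z^l_j$.
4. Resample each bit of each $x^l$ from Bernoulli$(\beta)$ with probability $1/t$. Output $\{(l,w_l,x^l):l\in[t]\}$.

All probabilities have a common denominator of polynomial size, so the lists can be written down in polynomial time.

In both lists, $x^l$ is a $\beta$-biased string independent of $w_l$. Hence the degrees agree. Taking $f$ disjoint copies of the construction makes all degrees at most $1/f$ and preserves both cases of the lemma.

**Completeness.** Let $A$ satisfy a $1-\eta$ fraction of the edges, where $\eta\le1/(2t^2)$. Put $X=\{(l,w,x):x_{A(w)}=1\}$.

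A member of $\mathcal B$ meets $X$ only if some $e_l$ is violated, or column $A(u)$ is nonzero, or some bit $x^l_{A(w_l)}$ is resampled to $1$. Thus
$$\mathrm{hit}_{\mathcal B}(X)\le t\eta+2\tau+\beta\le3/t.$$

A member of $\mathcal R$ meets $X$ if column $A(u)$ is the $l$-th unit vector for some $l$, the edge $e_l$ is satisfied, and the bit $x^l_{A(w_l)}$ is drawn as $1$ and not resampled. Thus
$$\mathrm{hit}_{\mathcal R}(X)\ge\frac{t\tau}2\,(1-\eta)\,\frac\beta\tau\Big(1-\frac1t\Big)\ge\frac18.$$

**Soundness.** Suppose the game has value at most $\eta$, and fix $X$. Let $g_{l,u}(z)$ be the probability that $(l,w_l,x^l)\in X$, given $u$ and $z^l=z$. Then
$$1-\mathrm{hit}_{\mathcal L}(X)=\mathbb E\prod_{l=1}^t\big(1-g_{l,u}(z^l)\big).$$

Change the distribution of the columns from $\mathcal D_{\mathcal R}$ to $\mathcal D_{\mathcal B}$, one column at a time. In every hybrid, each row is a $\tau$-biased string.

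Let $D_jg$ be the value of $g$ with $z_j=1$ minus its value with $z_j=0$. When column $j$ is changed, write the $l$-th factor as $a_l-z^l_jd_l$ with $d_l=D_jg_{l,u}(z^l)$. The numbers $a_l,d_l\in[-1,1]$ do not depend on column $j$.

Expand the product. Terms involving at most two bits of column $j$ keep their expectation. Every other term contains three factors $d_l$, so by the AM–GM inequality its expectation changes by at most $\sum_l\mathbb E|d_l|^3$. Therefore
$$|\mathrm{hit}_{\mathcal R}(X)-\mathrm{hit}_{\mathcal B}(X)|\le2^t\sum_l\mathbb E_u\sum_j\|D_jg_{l,u}\|_3^3.\tag{3}$$

Fix $l$, and let $F_w(x)$ indicate whether $(l,w,x)\in X$. Put $\sigma=\sqrt{1-1/t}$, and choose $q=q(t)\in(2,3]$ close enough to $2$ for Fact 2 to apply. Let $L_i\varphi$ be $\varphi$ minus its average over bit $i$, and define $\iota_{w,i}=\|L_iT_\sigma F_w\|_2^2$. The Fourier expansion gives
$$\sum_i\iota_{w,i}\le\max_{r\in\mathbb N}r(1-1/t)^r\le t.$$
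For a random edge $e=(u,w)$ at $u$, let
$$a_{u,j}=\mathbb E_e\sum_{i\in\pi_e^{-1}(j)}\iota_{w,i},\qquad\text{so that }\sum_ja_{u,j}\le t.$$

The function $D_jg_{l,u}$ is an average, over $e$ and over step 3, of differences of $T_\sigma^2F_w$ between two settings of the bits in $\pi_e^{-1}(j)$. Each setting has probability at least $\beta^2$. So each such difference has $q$-norm
$$O_t\Big(\sum_{i\in\pi_e^{-1}(j)}\|L_iT_\sigma^2F_w\|_q\Big).$$
Since $L_i$ commutes with $T_\sigma$, Fact 2 gives $\|L_iT_\sigma^2F_w\|_q\le\sqrt{\iota_{w,i}}$. By Jensen's inequality, $\|D_jg_{l,u}\|_q=O_t(\sqrt{a_{u,j}})$. As $|D_jg_{l,u}|\le1$ and $q\le3$,
$$\sum_j\|D_jg_{l,u}\|_3^3\le O_t\Big(\sum_ja_{u,j}^{q/2}\Big)\le O_t\Big(\big(\max_ja_{u,j}\big)^{q/2-1}\Big).$$

Label $u$ by a maximizer of $a_{u,j}$, and label $w$ by $i$ with probability at least $\iota_{w,i}/t$. In expectation this satisfies at least a fraction $\mathbb E_u\max_ja_{u,j}/t$ of the edges. Hence $\mathbb E_u\max_ja_{u,j}\le t\eta$.

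By concavity, the right side of (3) is $O_t(\eta^{q/2-1})$. This is at most $1/f$ when $\eta$ is small enough. ∎

### Proof of Lemma 2

Throughout, $s$ is fixed and $o(1)$ refers to $\eta\to0$. Let $C=\lceil\ln s\rceil$, and choose an even integer $r$ with $1/s\le r\delta\le2/s$. Since $\delta\le2\eta$, such an $r$ exists for small $\eta$, and $r\to\infty$ as $\eta\to0$.

**The list.** Let $V_2=V^r\times[N]$. To generate a member of $\mathcal H$, choose an $r\times C$ matrix $A$ of independent uniform vertices of $G$. Then draw $s$ points of $V_2$, independently given $A$, each as follows.

1. Choose a random entry in every row of $A$.
2. Replace each chosen vertex by a random neighbor.
3. Permute the $r$ vertices at random, and append a random index from $[N]$.

Each point is uniform in $V_2$, so degrees are at most $s/N$. Let $k_2=(1-(1-\delta)^r)|V_2|$. This is an integer with $k_2\ge N$ and $k_2\ge|V_2|/(2s)$.

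**Completeness.** Let $S$ be the promised set, and let $X$ consist of the points with a coordinate in $S$. Then $|X|=k_2$. A member meets $X$ only if $A$ has an entry in $S$ or one of the $sr$ steps enters $S$ from outside. So
$$\mathrm{hit}_{\mathcal H}(X)\le Cr\delta+sr\eta\delta\le2C/s+2\eta\le(3\ln s)/s.$$

**Soundness.** Let $|X|\ge k_2/2$ and $\mu=1/(4s)$. Average the indicator of $X$ over permutations and indices, and scale it down. This gives a symmetric function $F:V^r\to[0,1]$ with mean exactly $\mu$.

Let $T$ be the random-walk operator of $G$, and let $H=T^{\otimes r}F$. Let $g(A)$ be the average of $H$ over the choices of one entry per row of $A$. Then
$$\mathbb Eg=\mu,\qquad\mathrm{hit}_{\mathcal H}(X)\ge\mathbb E\big[1-(1-g(A))^s\big].$$
We shall prove that
$$\mathbb Eg^2\le4e^{32}\mu^2+o(1).\tag{4}$$
For small $\eta$, the Paley–Zygmund inequality then gives $\Pr[g\ge\mu/2]\ge e^{-32}/20$. The lemma follows with $c_0=(1-e^{-1/8})e^{-32}/20$.

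*Step 1: reduction to martingales.* For uniform $Y\in V^r$, define
$$M_i=\mathbb E[H(Y)\mid Y_1,\dots,Y_i],\qquad Q(i)=\mathbb EM_i^2.$$
The function $Q$ is nondecreasing, with values in $[0,1]$. Two independent selections from $A$ choose the same entry in $J\sim\mathrm{Bin}(r,1/C)$ rows and are independent elsewhere. By symmetry, $\mathbb Eg^2=\mathbb EQ(J)$.

Let $\gamma=8/C\le1$ and $J'\sim\mathrm{Bin}(r/2,\gamma)$. With probability $1-o(1)$ we have $J\le2r/C\le J'$. Hence $\mathbb Eg^2\le\mathbb EQ(J')+o(1)$.

Let $Y'$ copy each coordinate of $Y$ with probability $\gamma$ and be independently uniform otherwise. Define $M'_i$ from $Y'$ in the same way. By symmetry again, $\mathbb EQ(J')=\mathbb E[M_{r/2}M'_{r/2}]$.

*Step 2: the increments have small third moments.* Let $\xi_i=M_i-M_{i-1}$. We show that
$$\sum_{i\le r/2}\mathbb E|\xi_i|^3=o(1).\tag{5}$$

Fix $i\le r/2$ and $Y_1,\dots,Y_{i-1}$. Average the first $i-1$ arguments of $F$ over the neighbors of these vertices. The result is a symmetric $[0,1]$-valued function $\varphi$ of more than $r/2$ variables.

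Let $u(y)$ be the conditional mean of $\varphi$ given that its first variable is $y$, minus the mean of $\varphi$. Then $\xi_i=(Tu)(Y_i)$ and $|u|\le1$. The projections of $\varphi-\mathbb E\varphi$ onto its individual variables are orthogonal and have equal norms. So
$$\|u\|_2^2\le\frac{2\,\mathrm{Var}\,\varphi}r\le\frac1{2r}\le s\delta.$$

For $\theta\in(0,1)$, let $Z=\{|Tu|>\theta\}$ and $W=Z\cup\{|u|>\theta/2\}$. By Chebyshev's inequality, $W$ has density at most $5s\delta/\theta^2$.

Split $W$ into at most $16s/\theta^2$ parts of size at most $\delta|V|/2$. The union of any two parts lies in a set of size $\delta|V|$, so the NO condition gives
$$e(W,W)\le(16s/\theta^2)^2\eta\delta.$$
From each vertex of $Z$, a random step lands in $\{|u|>\theta/2\}$ with probability at least $\theta/2$. So $Z$ has density at most $2e(W,W)/\theta$. Consequently
$$\mathbb E|Tu|^3\le\theta s\delta+512s^2\eta\delta/\theta^5.$$
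There are $r/2\le1/(s\delta)$ increments. Taking $\theta=\eta^{1/6}$ proves (5). The same bound holds for the increments $\xi'_i$ of $M'$.

*Step 3: a potential function.* Let $\kappa=1/(1+\gamma)$ and
$$\Psi(a,b)=(a+\mu)^\kappa(b+\mu)^\kappa.$$
On $[0,1]^2$ we have $\Psi(a,b)\ge ab$, and all third derivatives of $\Psi$ are $O_s(1)$.

Condition on the first $i-1$ coordinates of $Y$ and $Y'$, and write $(a,b)=(M_{i-1},M'_{i-1})$. The increments $\xi_i$ and $\xi'_i$ have mean zero. Write their standard deviations as $(a+\mu)\alpha$ and $(b+\mu)\alpha'$. Their covariance is at most $\gamma$ times the product of these.

In the Taylor expansion of $\Psi(M_i,M_i')$ about $(a,b)$, the first-order term has mean zero. Since $\kappa\gamma=1-\kappa$, the second-order term has mean at most
$$\frac{\Psi(a,b)}2\Big[\kappa(\kappa-1)(\alpha^2+\alpha'^2)+2\kappa^2\gamma\alpha\alpha'\Big]=-\frac{\Psi(a,b)}2\,\kappa(1-\kappa)(\alpha-\alpha')^2\le0.$$
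The remainder is $O_s(|\xi_i|^3+|\xi_i'|^3)$. Summing over $i\le r/2$ and using (5), we get
$$\mathbb E[M_{r/2}M'_{r/2}]\le\Psi(\mu,\mu)+o(1).$$
Finally,
$$\Psi(\mu,\mu)=4\mu^2(2s)^{2(1-\kappa)}\le4\mu^2(2s)^{16/C}\le4e^{32}\mu^2.$$
This proves (4). ∎
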